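# A sparse multidimensional FFT for positive measures in earth mover's distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized sparse FFT for an arbitrary probability measure on the unit ball of $\ell_q^d$, for fixed $1<q\le2$. For every fixed $\gamma>0$, it samples the Fourier transform at non-adaptively chosen real points, tolerates inverse-polynomial noise, and runs in time $R^{1+\gamma}\varepsilon^{-\gamma}\,\mathrm{poly}(d,\log\frac1\delta)$. It returns at most $2R$ atoms. With probability $2/3$, after a mass $\varepsilon$ is set aside, their earth mover's distance to the measure is at most $\delta$ plus a constant times that of the best $R$-atom approximation. The constant is independent of $R$ and $d$, and neither sparsity nor separation is assumed. We also prove two lower bounds, which need only noise of size $\exp(-R^{c})$ for a small $c>0$. A constant factor requires $R^{1+\Omega(1)}$ samples in dimension $\Theta(\log R)$, even if they are chosen adaptively. For $q>2$, no number of samples gives a factor independent of $R$ and $d$.

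## 1 Introduction

The cost of the Fast Fourier Transform is governed by the size of the frequency grid, which grows exponentially with the dimension. Sparse FFT algorithms aim to pay only for the number $R$ of significant frequencies. In one dimension this is possible up to logarithmic factors [2]. Letourneau, Langston, Meister and Lethin [1] pursue the same goal in every dimension for nonnegative spectra. They sample along a rank-1 lattice and undo aliasing step by step, using the fact that positive coefficients cannot cancel. They also remark that off-grid frequencies can be handled by refining the grid.

Refining the grid does not help if the spectrum is only *concentrated near* $R$ points, for instance because of line broadening or because it is the distribution of clustered data. In high dimension a small neighborhood of one frequency contains a very large number of grid points. The best $R$-term approximation may then capture almost none of the mass, and the usual guarantees say nothing. A suitable measure of error is the distance over which mass must be moved, that is, the earth mover's or Wasserstein distance.

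Earlier work falls into three groups. The first treats coefficientwise sparsity with samples restricted to the grid [3, 4, 5]. Like [1], we allow arbitrary real sample points, and we make no claim about that problem.

The second group treats $R$ separated off-grid atoms plus noise. Price and Song [6] solved the one-dimensional case, and Jin, Liu and Song [7] extended it at a cost exponential in $d$. Kalavasis, Kothari, Li and Zampetakis [8] recently reached time $\tilde O(Rd)$. Their guarantee concerns separated atoms whose individual weights exceed the noise level, and its location error contains a power of $d$.

The third group allows an arbitrary measure. Sparse recovery in earth mover's distance was studied with freely designed linear measurements in [11, 12]. With Fourier samples, the closest work is on compressive clustering. Gribonval, Blanchard, Keriven and Traonmilin [9] obtain risk bounds from $\tilde O(R^2d)$ samples. These bounds require separated centers, contain a bias term that grows with $R$, and assume that a nonconvex problem is solved. Experiments suggest that $O(Rd)$ samples often suffice [10]. Recovery of general distributions from Fourier data in high dimension is studied in [13].

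| Reference | Spectrum | Error | Samples | Time |
|---|---|---|---|---|
| [1] | positive, $R$-sparse, low noise | coefficients | $\tilde O(Rd)$ | $\tilde O(Rd)$ |
| [7] | $R$ separated atoms, noise | atom by atom | $\tilde O(R)e^{\tilde O(d)}$ | $\tilde O(R)e^{\tilde O(d)}$ |
| [8] | $R$ separated atoms, noise | atom by atom | $\tilde O(Rd)$ | $\tilde O(Rd)$ |
| [9] | any probability measure | risk, with bias term | $\tilde O(R^2d)$ | no bound |
| This paper | any probability measure on a ball | transport, constant factor | $R^{1+\gamma}d^{O(1)}$ | $R^{1+\gamma}d^{O(1)}$ |

*Table 1: Dependence on $R$ and $d$. Accuracy parameters are omitted; see Theorem 1.*

Our main result, Theorem 1, is a sparse FFT whose transport error is within a constant factor of the best possible, in any dimension and in time almost linear in $R$. It holds for the $\ell_q$ norms with $1<q\le2$. In the Euclidean case it covers both the $k$-median and the $k$-means cost. We know of no published algorithm that obtains such a factor from Fourier samples in almost linear time.

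Neither the exponent nor the restriction on the norm is an artifact. By Theorem 2, $R^{1+\gamma}$ cannot be replaced by $R^{1+o(1)}$ at a constant factor, even with adaptive sampling and very small noise. By Theorem 3, no such transform that is stable to noise exists for $q>2$.

We take the rank-1 reduction and the coarse-to-fine strategy from [1]. However, we refine conditional distributions rather than a support, and we apply the reduction only to random projections of dimension much smaller than $\log R$. The projections are then joined by optimal transport. Several other ingredients are known:

- Gaussian gridding [14];
- stable projections [15], and the distortion of very low-dimensional projections [16];
- recovery of atoms from several projections [8];
- the greedy radii of Mettu and Plaxton [17];
- transport through sparse flow networks [18];
- error correction by $\ell_1$ regression [19].

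Section 2 states the problem and the results. Section 3 gives the algorithm in low dimension, and Section 4 extends it to any dimension. Section 5 explains the lower bounds. The proofs are collected in Appendix A.

## 2 Statement of the problem and preliminaries

Let $\mu$ be a probability measure on the unit ball of $(\mathbb R^d,|\cdot|_q)$, and let
$$f(t)=\int e^{-2\pi i\,t\cdot x}\,d\mu(x),\qquad t\in\mathbb R^d .$$
A *sample* at $t$ is $f(t)+e(t)$, where $e$ is an arbitrary function fixed in advance with $|e|\le\eta$ everywhere. Real arithmetic, elementary functions and random draws have unit cost.

For $p\ge1$ and $R\ge2$, put
$$\sigma_R(\mu)=\min_{\#S\le R}\Big(\int \operatorname{dist}(x,S)^p\,d\mu(x)\Big)^{1/p}.$$
This is the Wasserstein distance $W_p$ from $\mu$ to the nearest measure with $R$ atoms. The case $p=1$ is the earth mover's distance.

**Definition 1.** Probability measures $\mu$ and $\nu$ are *$(w,\varepsilon)$-close* if there are random vectors $X\sim\mu$, $Y\sim\nu$ and an event $E$ on a common probability space such that
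$$\mathbb P(E)\ge1-\varepsilon,\qquad \mathbb E\big[|X-Y|^p\,1_E\big]\le w^p .$$

By gluing couplings and applying Minkowski's inequality, both parameters add along a chain of measures. For measures on the unit ball, $(w,\varepsilon)$-closeness implies $W_p\le w+2\varepsilon^{1/p}$.

**Theorem 1.** Fix $p,q$ with either $1\le p<q\le2$, or $q=2$ and $p\ge1$. Fix $0<\gamma<1$. There is a randomized non-adaptive algorithm with the following property, for all $R$, $d$, $\mu$ and $0<\varepsilon,\delta\le\frac12$. It outputs a probability measure $\nu$ on the unit ball with at most $2R$ atoms. If $\eta\le c_\gamma\big(\varepsilon/(Rd\log\frac2\delta)\big)^{C}$, then with probability at least $2/3$,
$$\nu\ \text{ is }\ \big(A_\gamma\,\sigma_R(\mu)+\delta,\ \varepsilon\big)\text{-close to }\mu,\qquad A_\gamma=\exp\big(C\gamma^{-1}\log(2/\gamma)\big).$$
The running time and the number of samples are at most $C_\gamma R^{1+\gamma}\varepsilon^{-\gamma}(d\log\frac2\delta)^C$. Here $C$ depends only on $p,q$, and $c_\gamma,C_\gamma>0$ depend only on $p,q,\gamma$.

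Taking $\varepsilon=\delta^p$ gives $W_p(\mu,\nu)\le A_\gamma\sigma_R(\mu)+3\delta$. For a nonnegative vector on a grid of $N=M^d$ frequencies, as in [1], an additive error of one grid step costs time $R^{1+\gamma}\varepsilon^{-\gamma}(\log N)^{O(1)}$.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $p\ge1$, $1\le q\le\infty$, $A\ge2$ and $\kappa=c/(A^2\log A)$. Let $R$ be sufficiently large in terms of $A$ and $p$, and let $\eta=\exp(-R^\kappa)$. In a suitable dimension $d=\Theta(\log R/\log A)$, consider any randomized adaptive algorithm whose output is $(A\sigma_R(\mu)+c/A^2,\ c)$-close to $\mu$ with probability at least $2/3$, for every $\mu$ and every admissible noise. This algorithm needs more than $R^{1+\kappa}$ samples in the worst case.

**Theorem 3.** Let $1\le p\le2<q\le\infty$. There is $c=c(q)>0$ such that, for all large $d$ and $R=2d+1$, two probability measures $\mu_0,\mu_1$ on the ball of radius $d$ in $\ell_q^d$ satisfy
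$$\sigma_R(\mu_0),\ \sigma_R(\mu_1)\le d^{-c},\qquad \sup_{t\in\mathbb R^d}|f_0(t)-f_1(t)|\le\exp(-d^{c}),$$
while no measure is $(\frac1{10},\frac1{10})$-close to both.

At noise level $\exp(-d^c)$, the values of $f_0$ are valid samples for both measures. Rescaling to the unit ball and combining with Theorem 1 gives a sharp threshold.

**Corollary 1.** Let $p=1$ and $1<q\le\infty$. An approximation factor independent of $R$ and $d$ is attainable from samples with noise inverse-polynomial in $Rd/(\varepsilon\delta)$ if and only if $q\le2$.

We use two published algorithms.

**Fact 1** ([2, Section 4]). Let $N$ be a power of two. Given access to the DFT of $x\in\mathbb C^N$, a non-adaptive algorithm finds, in time $O(K\log N\log(N/\zeta))$ and with probability at least $2/3$, a vector $z$ with
$$\|z-x\|_2\le2\min_{y\ K\text{-sparse}}\|x-y\|_2+\zeta\|x\|_2 .$$

**Fact 2** ([20]). Consider a directed graph with $m$ edges, integer demands and capacities bounded by $U$, and integer costs bounded by $U'$. A minimum-cost flow can be found with high probability in time $m^{1+o(1)}\log U\log U'$.

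For the algorithm, fix $0<\beta\le\frac12$, eventually a small multiple of $\gamma$, and set
$$D=\big\lceil\beta\log R/\log(1/\beta)\big\rceil .$$
The letter $Q$ denotes a quantity bounded by $C_\beta(R/\varepsilon)^{O(\beta)}(d\log\frac2\delta)^{O(1)}$, and may change from line to line. It absorbs $(C/\beta)^{O(D)}$ and fixed powers of $\log(R/\varepsilon)$. In the analysis of the algorithm, $C$ and $\lesssim$ hide constants depending only on $p$ and $q$.

## 3 A sparse FFT in low dimension

In this section the ambient space is $\ell_1^n$ with $n=O(D)$, so a cost exponential in $n$ is affordable.

### 3.1 Recovering the spectrum at one scale

Let $X$ be a random vector with transform $f$. Let $g$ be an independent standard Gaussian vector, and let $\pi$ be the law on $\mathbb Z^n$ of $\operatorname{round}(X+g)$. Poisson summation gives
$$\sum_y\pi(y)e^{-2\pi i\,\theta\cdot y}=\sum_{t\in\theta+\mathbb Z^n}f(t)\,e^{-2\pi^2|t|_2^2}\prod_{i=1}^n\frac{\sin\pi t_i}{\pi t_i}. \tag{1}$$
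A short sum of samples of $f$ therefore gives one sample of the transform of $\pi$. The rank-1 reduction turns $\pi$ into a one-dimensional vector, to which Fact 1 applies.

Since $\sum_{y\in\theta+\mathbb Z}e^{-b|y|}\le1+2/b$, every $\ell_1$ ball of radius $a$ contains at most
$$V(a)=\min_{0<b\le1}e^{ba}(1+2/b)^n \tag{2}$$
integer points.

**Proposition 1.** Let $|X|_1\le\rho$ with $\rho\ge1$, and let $0<\zeta<\frac12$. Put $r=C_0(n+\log(R/\zeta))$, where $C_0$ is a large absolute constant, and $K=\lceil RV(4r)\rceil$. Suppose $\eta\le4^{-n}\zeta/\sqrt K$. Then a non-adaptive algorithm finds a $K$-sparse vector $\tilde\pi\ge0$ such that, with probability at least $1-\zeta$,
$$\|\tilde\pi-\pi\|_1\lesssim\min_{\#S\le R}\mathbb P\big(\operatorname{dist}(X,S)>2r\big)+\zeta .$$
Its running time is $KV(r)\,(n\log(\rho K/\zeta))^{O(1)}$.

### 3.2 De-aliasing from coarse to fine scales

Separate approximations at each scale do not say how mass passes from one scale to the next. We therefore recover the *joint* law of consecutive scales. With $X\sim\mu$, $h_j=2^{-j}$ and independent Gaussians $g_j$, put
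$$Y_0=0,\qquad Y_j=\frac{h_j}{r}\operatorname{round}\Big(\frac{rX}{h_j}+g_j\Big)\quad(j\ge1).$$
Up to scaling, $(Y_{j-1},Y_j)$ is the rounding of $(rX/h_{j-1},\,rX/h_j)\in\mathbb R^{2n}$. The transform of this vector at $(t,t')$ is $f(rt/h_{j-1}+rt'/h_j)$, so Proposition 1 applies. For $j=1$ only the second component is needed.

**Algorithm 1: DEALIAS$(\mu,\delta,\varepsilon)$**

1. Set $J=\lceil\log_2(2/\delta)\rceil$ and $\zeta=\varepsilon/(CJ)$. Take $r$ from Proposition 1 for dimension $2n$.
2. For $j=1,\dots,J$, estimate the law $\pi_j$ of $(Y_{j-1},Y_j)$. Delete the pairs $(y,y')$ with $|y-y'|_1>6h_j$, and call the result $\tilde\pi_j$.
3. Place unit mass at $0$. For $j=1,\dots,J$, split the mass at each $y$ among the points $y'$ in proportion to $\tilde\pi_j(y,y')$. If this row is zero, leave that mass at $y$ permanently.
4. Output the resulting measure.

Positivity is what makes step 3 a Markov chain. A mistake at level $j$ displaces mass by only $O(h_j)$, and its probability is controlled by the mass lying farther than $h_j$ from the optimal centers. Summing over the levels loses only a constant factor.

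**Proposition 2.** Let $n\le2D$, let $\mu$ be supported in the unit ball of $\ell_1^n$, and let $\eta\le\varepsilon/(Q\sqrt R)$ for a suitable $Q$. Algorithm 1 is non-adaptive, runs in time $RQ$, and outputs at most $RQ$ atoms in the ball of radius $6$. With probability at least $1-\varepsilon$, its output is $(C\sigma_R(\mu)+\delta,\varepsilon)$-close to $\mu$.

### 3.3 Thinning and matching

The next two routines take no samples. In both, $n\le2D$, the inputs have at most $RQ$ atoms in the ball of radius $6$ of $\ell_1^n$, and $w$ need not be known.

**Proposition 3.** Suppose $\nu$ is $(w,\varepsilon)$-close to some measure with at most $R$ atoms. In time $RQ$ one can merge the atoms of $\nu$ into at most $2R$ atoms, so that the result is $(C(w+\delta),5R\varepsilon)$-close to $\nu$.

**Proposition 4.** Suppose $\nu$ and $\nu'$ are $(w,\varepsilon)$-close and their weights are multiples of $1/U$, where $U\ge1/\varepsilon$ is an integer. In time $RQ\log U$ one can find, with probability at least $1-\varepsilon$, a coupling which shows that they are $(C(w+\delta),2\varepsilon)$-close.

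## 4 The multi-dimensional sparse FFT

Let $g$ now be a real random variable with $\mathbb Ee^{itg}=e^{-|t|^q}$. Under the hypotheses of Theorem 1, $\mathbb E|g|^p<\infty$. Let $G_0,\dots,G_b$ be $D\times d$ matrices whose entries are independent copies of $g/D$, where $b=\lceil(Cd)^{q/(q-1)}\rceil$. The coordinates of $G_iv$ are then independent copies of $|v|_q\,g/D$. The image $G\mu$ of $\mu$ under a linear map has transform $f(G^{\mathsf T}t)$, so we can sample it.

The projection $G_0$ is used to label the clusters. For each $i$ we recover the joint law of the label and the projection $G_i$, and we align the labels by transport. The alignment may confuse two clusters, but only if they are close under $G_0$, and then they are also close in $\mathbb R^d$. This is why no separation is needed.

**Algorithm 2: SPARSE_FFT$(R,\delta,\varepsilon)$**

1. Draw $G_0,\dots,G_b$. Run all subroutines with $\delta'=\delta/A_\gamma$ and with $\varepsilon'=\varepsilon/(CbR)$, except that step 4 uses $O(R\varepsilon')$. Rescale their inputs to the unit ball.
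2. Apply Algorithm 1 to $G_0\mu$ and to each $(G_0,G_i)\mu$, obtaining $\nu_0'$ and $\nu_1,\dots,\nu_b$. Round the weights to multiples of $1/U$, where $U=\lceil RQ/\varepsilon'\rceil$, keeping total mass one.
3. Thin $\nu_0'$ to a measure $\nu_0$ with at most $2R$ atoms (Proposition 3).
4. For each $i\ge1$, couple $Y\sim\nu_0$ with $(Y_i,Z_i)\sim\nu_i$ by applying Proposition 4 to $Y$ and $Y_i$.
5. For each atom $y$ of $\nu_0$ and each $i$, independently draw $z_i(y)$ from the law of $Z_i$ given $Y=y$.
6. For each $y$, minimize $\frac1b\sum_i|G_ix-z_i(y)|_1$ over $x\in\mathbb R^d$, to accuracy $\delta'$. Retract the solution radially to the unit ball and output it with weight $\nu_0(y)$.

Step 6 consists of at most $2R$ linear programs, each of size polynomial in $d$ and $D$. The $\ell_1$ objective makes it insensitive to the heavy tails of $g$. Appendix A.2 shows that this algorithm proves Theorem 1.

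## 5 Lower bounds

For Theorem 2 we place about $R$ small cubes with unknown weights in a large box, together with a light background of random atoms. Low frequencies have too few degrees of freedom to reveal the weights. High frequencies are damped by the cubes but not by the background.

As in [2], we bound the information passing through a Gaussian channel. The new difficulty is that real frequencies can be chosen adaptively and almost linearly dependent, so combinations of samples might cancel the background. We use translation invariance to show that this helps at only a few cubes, and a second, auxiliary background to make the bound hold for all choices of frequencies. The estimate on leverage scores of a uniform sample is in the spirit of [21].

For Theorem 3 we compare $\delta_0$ with the uniform measure on $\{\pm e_1,\dots,\pm e_d\}$. A Gaussian blur that is large in $\ell_2$ can be small in $\ell_q$ when $q>2$, and it suppresses all high frequencies. The low frequencies are then cancelled by adding a small amount of distant mass. Its coefficients come from polynomial extrapolation, as in the dual polynomial for OR [22].

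## 6 Conclusion

For $1<q\le2$, a positive spectrum can be approximated in transport distance to within a constant factor of its best $R$-atom approximation, in time almost linear in $R$ and polynomial in $d$. Under very small noise, an exponent above one is necessary, and the result fails for every $q>2$.

We have not determined the best factor for a given $\gamma$. Ours is $\exp(\tilde O(1/\gamma))$, whereas Theorem 2 forces only $\tilde\Omega(\gamma^{-1/2})$. The case $q=1$ is not covered by Theorem 1, and the running time contains $\varepsilon^{-\gamma}$ rather than a power of $\log(1/\varepsilon)$. The constants are large, and the algorithm has not been implemented.

## A Proofs

### A.1 Proofs of Section 3

**Proof of Proposition 1.** The vector $\pi$ is the restriction to $\mathbb Z^n$ of the convolution of the law of $X$, the Gaussian density and the indicator of the centered unit cube. This convolution is a Schwartz function, so (1) holds.

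We evaluate (1) using only the terms with $|t|_1\le r$. There are at most $V(r)$ of them, and they can be listed coordinate by coordinate. Since $e^{-2\pi^2y^2}\le\frac43e^{-2|y|}$, the absolute values of the weights in (1) sum to at most $4^n$, and the omitted ones to at most $4^ne^{-r}$. By (2), $V(4r)\le9^ne^r$. For large $C_0$, each evaluation therefore has error at most
$$4^n(\eta+e^{-r})\le2\zeta/\sqrt K .$$

Let $Y=\operatorname{round}(X+g)$. Since $\mathbb Ee^{|g|_1}\le4^n$,
$$\mathbb P(|Y-X|_1>2r)\le\zeta. \tag{3}$$
Fix $S$ and put $\tau=\mathbb P(\operatorname{dist}(X,S)>2r)+\zeta$. The integer points within distance $4r$ of $S$ number at most $K$ and carry all but $\tau$ of the mass of $\pi$.

Let $M$ be the least power of two above $4(\rho+2r+K)$. The map $y\mapsto\sum_iy_iM^{i-1}\bmod M^n$ is a bijection on the integer points of $[-M/2,M/2)^n$, and we use it to identify indices with these points. Let $x$ be the law of the image of $Y$. By (3), $\|x-\pi\|_1\le2\zeta$. Also, $x$ has mass at most $\tau$ outside a set $T$ of $K$ indices. Its best $2K$-term error in $\ell_2$ is thus at most $\tau/\sqrt K$.

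The DFT of $x$ at index $l$ is (1) at $\theta=l(1,M,\dots,M^{n-1})/M^n$. By Parseval's identity, our evaluations are the exact DFT of a fixed vector within $2\zeta/\sqrt K$ of $x$ in $\ell_2$. Fact 1, with sparsity $2K$ and accuracy $\zeta/\sqrt K$, gives $z$ with $\|z-x\|_2\lesssim\tau/\sqrt K$. Replacing $z$ by $(\operatorname{Re}z)_+$ does not increase this error.

Let $T'$ index the $K$ largest entries of $z$, and output $z_{T'}$. Since $z(T\setminus T')\le z(T'\setminus T)$,
$$\|z_{T'}-x\|_1\le2\tau+2\|(z-x)_{T\cup T'}\|_1\le2\tau+2\sqrt{2K}\,\|z-x\|_2\lesssim\tau .$$
Repeat this $O(\log\frac1\zeta)$ times, and keep an output whose median $\ell_1$ distance to all outputs is smallest. With probability $1-\zeta$ a majority of the runs succeed, and then the error bound at most triples. ∎

**Proof of Proposition 2.** By (2) with $b=\beta$, both $V(r)$ and $V(4r)$ are at most $Q$. This gives the time, the number of atoms and the noise tolerance. The output lies within $\sum_{j\ge1}6h_j=6$ of the origin.

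Let $S$ attain $\sigma_R(\mu)$, and put $\tau_j=\mu\{\operatorname{dist}(\cdot,S)>h_j\}$. If $\operatorname{dist}(X,S)\le h_j$, then $(rX/h_{j-1},rX/h_j)$ is within $2r$ of the image of $S$. By (3), $|Y_j-X|_1\le2h_j$ except with probability $\zeta$, so the deleted pairs have $\pi_j$-mass at most $2\zeta$. Hence, with probability at least $1-J\zeta$,
$$\|\tilde\pi_j-\pi_j\|_1\lesssim\tau_j+\zeta\qquad\text{for all }j .$$
Assume that this holds.

Let $Y_0',\dots,Y_J'$ be the Markov chain whose consecutive pairs have the laws $\pi_j$. Attach $X'$ so that $(Y_J',X')$ has the law of $(Y_J,X)$. Outside an event of probability $3J\zeta$, we have $|Y_j'-Y_{j-1}'|_1\le6h_j$ for all $j$, and $|Y_J'-X'|_1\le2h_J$. Discard that event.

Let $\tilde Y_j$ be the chain of step 3. While the two chains agree, couple their next steps maximally, and count a zero row as a disagreement. Nonzero vectors $a,a'\ge0$ satisfy
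$$\|a\|_1\,\Big\|\frac a{\|a\|_1}-\frac{a'}{\|a'\|_1}\Big\|_1\le2\|a-a'\|_1,$$
and a zero row $a'$ contributes $\|a\|_1=\|a-a'\|_1$. Summing over rows, the first disagreement occurs at step $j$ with probability at most $\|\tilde\pi_j-\pi_j\|_1$. Discard a part of this event of probability $O(\zeta)$, so that the rest has probability $O(\tau_j)$.

After a first disagreement at step $j$, each chain travels at most $12h_j$, so $|X'-\tilde Y_J|_1\le26h_j$. Without disagreement the distance is at most $2h_J\le\delta$. The total discarded probability is $O(J\zeta)\le\varepsilon$. On the remaining event $E$,
$$\mathbb E\big[|X'-\tilde Y_J|_1^p1_E\big]\le\delta^p+C\sum_jh_j^p\tau_j\le\delta^p+2C\sigma_R(\mu)^p,$$
because $\sum_{j:\,h_j<u}h_j^p\le2u^p$ for all $u\ge0$. ∎

The next two proofs use grids of side $h/n$, whose cells have $\ell_1$ diameter $h$. By comparing volumes, a ball of radius $h$ meets at most $(4e)^n\le Q$ cells. The scales $h$ range over $\delta,2\delta,4\delta,\dots$

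**Proof of Proposition 3.** Let $m(x,h)$ be the $\nu$-mass of the cells of diameter $h$ that meet $B(x,h)$. It lies between $\nu(B(x,h))$ and $\nu(B(x,2h))$. Given $\lambda>0$, let $h(x)$ be the least scale with $m(x,h)\ge\varepsilon+\lambda/h^p$.

Scan the atoms in increasing order of $h(x)$, and inspect the cells of diameter $6h(x)$ that meet $B(x,6h(x))$. If one of them holds a selected atom, move $x$ to that atom. Otherwise select $x$. Every atom moves by at most $12h(x)$, and the balls $B(x,3h(x))$ around selected atoms are disjoint.

Let $X\sim\nu$, $Y$ and $E$ witness the hypothesis, where $Y$ takes at most $R$ values. At most $R$ of the disjoint balls contain one of these values. For every other ball, the event $E\cap\{X\in B(x,2h(x))\}$ has probability at least $\lambda/h(x)^p$, and on it $|X-Y|_1\ge h(x)$. Thus at most $R+w^p/\lambda$ atoms are selected.

Try $\lambda=2^i\delta^p/R$ for $i=0,1,\dots$, and stop when at most $2R$ atoms are selected. Then $R\lambda\le2w^p+\delta^p$. Since $\nu$ is $(6,0)$-close to $\delta_0$, only $O(\log\frac2\delta)$ values of $\lambda$ and of $h$ occur. This gives the time bound.

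For a value $c$ of $Y$, put $a_c=\mathbb P(E,\,Y=c)$ and $v_c=\mathbb E[|X-c|_1^p;\,E,\,Y=c]$. Discard the values with $a_c<4\varepsilon$, at a cost of at most $4R\varepsilon$. For any other value, the ball of radius $(2v_c/a_c)^{1/p}$ around $c$ has $\nu$-mass at least $a_c/2\ge\varepsilon+a_c/4$. Therefore
$$h(x)\lesssim\delta+|x-c|_1+(v_c/a_c)^{1/p}+(\lambda/a_c)^{1/p}.$$
The integral of $h(X)^p$ over the retained event is thus $O(\delta^p+w^p+R\lambda)=O(\delta^p+w^p)$. ∎

**Proof of Proposition 4.** Create a hub for each relevant cell at each scale $h\le24$. Join each atom $x$ of $\nu$ to its own cell, at cost $\lceil(h/\delta)^p\rceil$. Join each cell, at cost zero, to the atoms $y$ of $\nu'$ within distance $h$ of it. Add one free edge of capacity $\lceil\varepsilon U\rceil$ through which every $x$ can reach every $y$. Supplies and demands are the weights multiplied by $U$. The graph has at most $RQ$ edges.

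A path at scale $h$ joins points at distance at most $2h$. Conversely, any $x$ and $y$ are joined at a scale $h\le\max(\delta,2|x-y|_1)$. The hypothesis therefore gives a flow of cost $O\big(U(1+(w/\delta)^p)\big)$.

Compute an optimal flow by Fact 2, repeating $O(\log\frac1\varepsilon)$ times and keeping the cheapest feasible result. Pair the incoming and outgoing flow greedily at each hub and on the free edge. This gives the coupling. The free edge carries mass at most $2\varepsilon$, which we discard. ∎

### A.2 Proof of Theorem 1

Let $S$ attain $\sigma=\sigma_R(\mu)$. Let $c(x)$ be a nearest point of $S$, and let $\nu^*$ be the law of $c(X)$. Put
$$s_i^p=\int|G_i(x-c(x))|_1^p\,d\mu(x).$$
Let $a=\mathbb E|g|$. Choose $T\ge a$ with $\mathbb E(|g|-T)_+\le a/20$, and set $\alpha=a/(40T)$. Let $\Gamma=(CR^{2/D})^{1/\alpha}$ with $C$ large. Write $G$ for the matrix with $m=bD$ rows obtained by stacking $G_1,\dots,G_b$.

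**Properties of the projections.** Each of the following holds with probability at least $0.99$.

(a) *We have $s_0^p+\frac1b\sum_{i\ge1}s_i^p\lesssim\sigma^p$, and all matrix entries are $O(bd)$.* This follows from Markov's inequality, since $\mathbb Es_i^p\le\mathbb E|g|^p\sigma^p$.

(b) *We have $|G_0v|_1\ge|v|_q/\Gamma$ for all $v\in S-S$.* The density of $g$ is at most one. The volume of the $\ell_1$ ball therefore bounds the failure probability by $R^2(2e/\Gamma)^D$.

(c) *All but $\alpha b$ of the blocks $i\ge1$ are good.* Here block $i$ is good if, for every $v\in S-S$, at most $\alpha D$ coordinates of $G_iv$ exceed $\Gamma|v|_q/D$ in absolute value. A block is bad with probability at most $R^22^D(a/\Gamma)^{\alpha D}\le\alpha/100$, and Markov's inequality applies.

(d) *For all $v\in\mathbb R^d$ and all sets $I$ of at most $2\alpha m$ rows,*
$$|(Gv)_{I^c}|_1-|(Gv)_I|_1\ge\tfrac12ab\,|v|_q. \tag{4}$$

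To prove (d), let $g_1,\dots,g_m$ be the rows of $DG$. Let $\varphi(u)$ be $|u|$ or $(|u|-T)_+$. Both functions are $1$-Lipschitz and vanish at zero. Symmetrization and contraction [23, Lemma 6.3 and Theorem 4.12] give, with independent signs $\epsilon_j$,
$$\mathbb E\sup_{|v|_q\le1}\Big|\frac1m\sum_j\varphi(g_j\cdot v)-\mathbb E\varphi(g_1\cdot v)\Big|\le4\,\mathbb E\Big|\frac1m\sum_j\epsilon_jg_j\Big|_1=4ad\,m^{1/q-1}.$$
By the choice of $b$, both suprema are at most $a/20$ with probability $0.99$. For $|v|_q=1$ we then have $|Gv|_1\ge0.95ab$ and $|(Gv)_I|_1\le(2\alpha T+a/10)b=0.15ab$. This proves (4).

**The couplings.** Assume (a)–(d), and assume that all subroutines succeed. The latter fails with probability $O(bR\varepsilon')\le0.01$. Rounding the weights changes each measure by at most $\varepsilon'$ in total variation. By Propositions 2 and 3:

- $\nu_i$ is $\big(C(s_0+s_i+\delta'),\,2\varepsilon'\big)$-close to $(G_0,G_i)\nu^*$;
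- $\nu_0$ is $\big(C(s_0+\delta'),\,O(R\varepsilon')\big)$-close to $G_0\nu^*$.

So $\nu_0$ is close to the first marginal of $\nu_i$, and Proposition 4 applies in step 4.

Couple $C_0\sim\nu^*$ with $Y$, and $C_i\sim\nu^*$ with $(Y_i,Z_i)$, according to these two statements. Make $C_0$ and the $b$ triples $(Y_i,Z_i,C_i)$ conditionally independent given $Y$. Put
$$\Delta_i=|G_0C_0-Y|_1+|Y-Y_i|_1+|Y_i-G_0C_i|_1+|Z_i-G_iC_i|_1,\qquad\Delta=\frac1b\sum_i\Delta_i .$$
Let $E$ be the intersection of all the retained events. By Jensen's inequality and (a),
$$\mathbb P(E^c)\le O(bR\varepsilon')\le\varepsilon/20,\qquad\mathbb E[\Delta^p1_E]\lesssim\sigma^p+\delta'^p. \tag{5}$$

**The regression.** By (b), $|C_i-C_0|_q\le\Gamma\Delta_i$. Let $I$ consist of all rows of bad blocks, together with the exceptional rows for $v=C_i-C_0$ in each good block $i$. Then $\#I\le2\alpha m$. The residual $u=(Z_1,\dots,Z_b)-GC_0$ satisfies
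$$|u_{I^c}|_1\le\sum_i\big(\Delta_i+\Gamma|C_i-C_0|_q\big)\le(1+\Gamma^2)\,b\Delta .$$
Let $x$ solve the problem in step 6 for the data $Z_1,\dots,Z_b$, and put $v=x-C_0$. Then $|Gv-u|_1\le|u|_1+b\delta'$. Applying the triangle inequality on $I$ and on $I^c$ gives
$$|(Gv)_{I^c}|_1-|(Gv)_I|_1\le2|u_{I^c}|_1+b\delta' .$$
By (4), $|x-C_0|_q\lesssim\Gamma^2\Delta+\delta'$.

We may realize $Z_i$ as $z_i(Y)$, with the table $(z_i(y))$ of step 5 independent of $(Y,C_0)$. Conditionally on that table, $(x,C_0)$ is a coupling of $\nu^*$ with the output before retraction. By (5) and Markov's inequality, with probability at least $0.9$ over the table, these two measures are $(C\Gamma^2(\sigma+\delta'),\varepsilon)$-close. Moreover $\nu^*$ is $(\sigma,0)$-close to $\mu$, and radial retraction at most doubles the distance to any point of the unit ball.

**Parameters.** Since $\log R/D\le\beta^{-1}\log(1/\beta)$, we have $\Gamma\le\exp(C\beta^{-1}\log(1/\beta))$. The total failure probability is below $1/3$. By (a), rescaling changes only logarithmic factors, and the algorithm may abort if the entry bound fails. The total time is $RQ$, and $\eta\le\varepsilon/(QR^{3/2})$ suffices. All sample points are fixed before any value is read. Taking $\beta$ to be a small multiple of $\gamma$ completes the proof. ∎

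### A.3 Proof of Theorem 2

Let $s_0$ be a small absolute constant, and let $c$ be small in terms of $s_0$. Put
$$s=\frac{s_0}A,\qquad B=\Big\lceil\frac{100}{s^2}\Big\rceil,\qquad d=\Big\lfloor\frac{\log R}{\log B}\Big\rfloor,\qquad L=\lceil R^\kappa\rceil,\qquad H=\Big(1+\frac4B\Big)^d .$$
We may take $\eta=e^{-L}$. For large $R$, the number $L$ exceeds any fixed power of $\log R$ and any fixed function of $A$ and $p$. We work in a ball of radius $2Bd^{1/q}$ instead of the unit ball. The permitted additive error is then at most $s_0d^{1/q}$.

**The instance.** Choose a uniform point in each unit cube of $[0,B]^d$. An $\ell_1$ ball of radius $d/12$ has volume at most $(e/6)^d\le\frac12$. So for some outcome, at least half of the points have no other point within that distance. Call these points $c_1,\dots,c_k$. Then $B^d/2\le k\le R$, and the $c_j$ are $d^{1/q}/12$-separated in $\ell_q$. Set
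$$m=kL^2,\qquad n=\lceil L^{10}Hk\rceil,\qquad v=\Big(\frac k{L^2n}\Big)^2,\qquad\lambda=\frac{\eta^2}{L^4v}.$$
Note that $m\ge R^{1+\kappa}+1$. Let $Z$ be a set of $n$ points in $\Omega=[-2,B+2]^d$, chosen in Lemma 1 below. We have $\operatorname{vol}\Omega\le2Hk$.

Let $u$ be the uniform distribution on $[-s,s]^d$. With independent $\theta_j\sim N(2,1)$ and $w_z\sim N(2L\sqrt v,\,v)$, put
$$\Lambda=\sum_j\theta_j\,u*\delta_{c_j}+\sum_{z\in Z}w_z\delta_z,\qquad\mu=\frac{u*\Lambda}{\Lambda(\mathbb R^d)}.$$

Let $\mathcal T\ni0$ be the grid of mesh $\eta/(30Bd)$ in the cube $|t|_\infty\le1/(s\eta)$. Then $\log\#\mathcal T\le L^2$. For $t\in\mathcal T$ put $y(t)=\hat\Lambda(t)+e_t$, where the real and imaginary parts of the $e_t$ are independent $N(0,\eta^2/L^4)$ variables. Answer a query outside the cube by $0$. Answer any other query by $\hat u(t)\,y(t)/\operatorname{Re}y(0)$, where $t$ is the nearest grid point.

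Let $\mathcal E$ be the event that all $\theta_j\in[1,3]$, all $w_z\in[0,4L\sqrt v]$ and all $|e_t|\le\eta/10$. Then $\mathbb P(\mathcal E)\ge2^{-k}$. On $\mathcal E$, $\mu$ is a probability measure and all answers have error at most $\eta$. Indeed, $|f(t)|\le1/(2\pi s|t|_\infty)$, and $f$ is $4\pi Bd$-Lipschitz with respect to $|\cdot|_\infty$.

**A successful algorithm estimates $\theta$.** On $\mathcal E$ the background has mass at most $4k/L$. So $\mu$ is within $W_p$-distance $3sd^{1/q}$ of $\nu_\theta=\sum_j\theta_j\delta_{c_j}/\sum_j\theta_j$. A successful output is therefore $(6s_0d^{1/q},c)$-close to $\nu_\theta$. Move its mass to the nearest centers and multiply by $\operatorname{Re}y(0)$. By the separation of the centers and Markov's inequality, this gives $\tilde\theta$ with $|\tilde\theta-\theta|_1\le C_1s_0k$, where $C_1$ is absolute.

Suppose that $R^{1+\kappa}$ samples suffice. After fixing the algorithm's random choices, we obtain an adaptive rule that reads $y$ at $m$ distinct points of $\mathcal T$ and satisfies
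$$\mathbb P\big(|\tilde\theta-\theta|_1\le C_1s_0k\big)\ge\tfrac23\,2^{-k} \tag{6}$$
under the unconditioned Gaussian distribution.

**The information in the samples.** For $t_1,\dots,t_m\in\mathcal T$, let $\phi(x)\in\mathbb R^{2m}$ list the real and imaginary parts of the numbers $e^{-2\pi i\,t_l\cdot x}$. Then $|\phi|_2^2=m$, and
$$\phi(x+a)=O_a\phi(x)\quad\text{for an orthogonal matrix }O_a. \tag{7}$$
Put $\psi=\phi*u$, $\Phi_Z=\sum_{z\in Z}\phi(z)\phi(z)^{\mathsf T}$ and $\Psi=v^{-1}\sum_j\psi(c_j)\psi(c_j)^{\mathsf T}$. For $M\succ0$ and $N\succeq0$, write
$$\mathcal I(N\mid M)=\log\det(M+N)-\log\det M .$$

**Lemma 1.** The set $Z$ can be chosen so that $\mathcal I(\Psi\mid\lambda I+\Phi_Z)\le54k$ for all $t_1,\dots,t_m\in\mathcal T$.

Given a transcript, the likelihood of $(\theta,w)$ is the same as if its queries had been fixed in advance. The posterior of $\theta$ is therefore Gaussian. The background and the errors $e_t$ have covariance $v(\lambda I+\Phi_Z)$, so the posterior precision matrix has determinant $\exp\mathcal I(\Psi\mid\lambda I+\Phi_Z)$. By Lemma 1, the posterior density is at most $e^{27k}$.

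The $\ell_1$ ball in (6) has volume at most $(2eC_1s_0)^k$. The left side of (6) is thus at most $(2e^{28}C_1s_0)^k$, which is a contradiction for small $s_0$. ∎

**Proof of Lemma 1.** The quantity $\mathcal I(N\mid M)$ increases with $N$, decreases with $M$, and is at most $\operatorname{tr}(M^{-1}N)$. It satisfies the chain rule
$$\mathcal I(N+N'\mid M)=\mathcal I(N'\mid M)+\mathcal I(N\mid M+N').$$
Hence it is subadditive in $N$. With $M=\lambda I+\Phi_Z$, it also follows that for all $N_1,N_2\succeq0$,
$$\mathcal I(\Psi\mid M)\le\mathcal I(N_1\mid M)+\mathcal I(N_2\mid\lambda I+N_1)+\mathcal I(\Psi\mid\lambda I+N_2). \tag{8}$$
We will use that $\log(1+nm/\lambda)$ and $\log(1+m/(v\lambda))$ are both at most $3L$.

*Choice of $Z$.* Let $h(M)$ be the mean of $\mathcal I(\phi(z)\phi(z)^{\mathsf T}\mid M)$ over uniform $z\in\Omega$. Fix the frequencies, and draw the points of $Z$ uniformly and independently. Let $M_i$ be the matrix after $i$ points. The increments $\xi_i=\log\det M_i-\log\det M_{i-1}$ lie in $[0,3L]$, have conditional means $h(M_{i-1})\ge h(M_n)$, and sum to at most $6mL$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
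$$\mathbb E\exp\Big(\frac1{3L}\sum_i\big(\tfrac12h(M_{i-1})-\xi_i\big)\Big)\le1 .$$
Apply Markov's inequality and take a union bound over the at most $e^{mL^2}$ choices of frequencies. This gives one set $Z$ for which $h(M)\le8mL^3/n$ for all of them. From now on, fix this $Z$ and any frequencies.

*A set of small leverage.* Let $\Pi$ be a Poisson process of intensity $L^3$ on $[0,B]^d$, and put $\ell_\Pi(x)=\phi(x)^{\mathsf T}(\lambda I+\Phi_\Pi)^{-1}\phi(x)$. The Mecke formula [25, Theorem 4.1] and the Sherman–Morrison identity give
$$L^3\int_{[0,B]^d}\mathbb E\frac{\ell_\Pi(x)}{1+\ell_\Pi(x)}\,dx=\mathbb E\operatorname{tr}\big((\lambda I+\Phi_\Pi)^{-1}\Phi_\Pi\big)\le2m .$$
So the compact set $F=\{x\in[0,B]^d:\ \mathbb P(\ell_\Pi(x)>1)\le\frac12\}$ misses volume at most $8k/L$ of the box. Put $F_j=F+[-j,j]^d$ for $j=1,2$. Let $Z'$ be a new Poisson process of intensity $5L^4$ on $\Omega$. In (8), take
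$$N_1=\Phi_{Z'},\qquad N_2=\frac1H\int_{F_2}\phi\phi^{\mathsf T}dx .$$

*First term.* By subadditivity, $\mathbb E\,\mathcal I(N_1\mid M)\le10L^4Hk\,h(M)\le k$.

*Second term.* Let $x\in F$ and $|a|_\infty\le2$. The part of $Z'-a$ in $[0,B]^d$ is a union of $5L$ independent copies of $\Pi$. By (7), $\mathbb P(\ell_{Z'}(x+a)>1)\le2^{-5L}$. Since $\ell_{Z'}\le m/\lambda\le e^{3L}$ always, we get $\mathbb E\ell_{Z'}\le2$ on $F_2$. The trace bound now gives
$$\mathbb E\,\mathcal I(N_2\mid\lambda I+N_1)\le2\operatorname{vol}(F_2)/H\le4k .$$

*Third term.* Use subadditivity over $j$. At most $16k/L$ unit cubes are less than half covered by $F$. Their centers contribute at most $3L$ each, hence at most $48k$ in total.

Let $P_1,P_2,\dots$ be an orthonormal basis, in $L^2(F_1)$, of the span of the coordinates of $\phi$. There are at most $2m$ of these functions, and we extend them by zero. If $x\in F$ lies in the cube of $c_j$, then $F_1+(c_j-x)\subset F_2$ and $x+[-s,s]^d\subset F_1$. By (7),
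$$\psi(c_j)^{\mathsf T}(\lambda I+N_2)^{-1}\psi(c_j)\le\psi(x)^{\mathsf T}\Big(\lambda I+\frac1H\int_{F_1}\phi\phi^{\mathsf T}\Big)^{-1}\psi(x)\le H\sum_l(P_l*u)(x)^2 .$$
Average over these $x$ and apply Plancherel's theorem. The remaining centers contribute at most
$$\frac{2H}v\int|\hat u(t)|^2\sum_l|\hat P_l(t)|^2\,dt. \tag{9}$$
The function $\sum_l|\hat P_l|^2$ has integral at most $2m$. By Bessel's inequality it is bounded by $\operatorname{vol}F_1\le2Hk$.

Ball's inequality [24] states that $\int_{\mathbb R}|\sin(\pi y)/(\pi y)|^{2r}dy\le r^{-1/2}$ for $r\ge1$. With $r=2/s^2$, it gives $\int|\hat u|^{2r}\le(2s\sqrt r)^{-d}\le e^{-d}$. Put $\chi=e^{-d/(r+1)}\le e^{-ds^2/3}$. The set where $|\hat u|^2>\chi$ has volume at most $\chi^{-r}e^{-d}=\chi$. Hence (9) is at most
$$\frac{2H}v\,\chi\,(2m+2Hk)\le CL^{26}H^4\chi k\le CL^{26}e^{-ds^2/6}k\le k .$$
The middle step uses $H^4\le e^{16d/B}$, and the last holds because $c$ is small in terms of $s_0$. Taking expectations in (8) gives the bound $k+4k+48k+k=54k$. ∎

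### A.4 Proof of Theorem 3

Put $q'=\min(q,4)$ and $b=1-2/q'>0$, and note that $|x|_q\le|x|_{q'}$. Let $\omega$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. Its transform is $1-\xi(t)$, where
$$\xi(t)=\frac1d\sum_i(1-\cos2\pi t_i)\le\min\big(2,\ 2\pi^2|t|_2^2/d\big).$$
Let $\rho_s$ be the law of the sum of a Poisson$(s)$ number of independent draws from $\omega$. Its transform is $e^{-s\xi}$. For $s\le d$, each coordinate is an integer with fourth moment $s/d+3(s/d)^2\le4s/d$. Hence
$$\int|x|_q^2\,d\rho_s\le(4s)^{2/q'}. \tag{10}$$

Let $\ell=\lfloor d^{b/10}\rfloor$. For $1\le j\le\ell$, put $s_j=\ell j^4$ and $L_j=\prod_{i\le\ell,\,i\ne j}(1-j^4/i^4)^{-1}$. The $L_j$ are the Lagrange coefficients for extrapolating from the nodes $s_j$ to $0$. Extending the product to all $i\ne j$ only increases its absolute value. The product formulas for $\sin$ and $\sinh$ then give $|L_j|\le4\pi j/\sinh(\pi j)$, so $\sum_j|L_j|=O(1)$.

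Apply this extrapolation to $h(s)=\int_0^\xi e^{-sy}dy$. It satisfies $h(0)=\xi$, and $|h^{(\ell)}(s)|\le\xi^{\ell+1}$ for $s\ge0$. With $a_j=L_j/s_j$, the interpolation remainder formula gives
$$\Big|\xi-\sum_ja_j(1-e^{-s_j\xi})\Big|\le\xi^{\ell+1}\ell^\ell(\ell!)^3. \tag{11}$$

Let $a_j^\pm$ be the positive and negative parts of $a_j$, and put $a=\sum_j|a_j|=O(1/\ell)$. Let $\mathcal N$ be the centered Gaussian with covariance $(u/d)I$, where $u=e\ell^5$. Define the probability measures
$$\mu_0=\frac{\mathcal N*\big(\delta_0+\sum_ja_j^+\rho_{s_j}+\sum_ja_j^-\delta_0\big)}{1+a},\qquad\mu_1=\frac{\mathcal N*\big(\omega+\sum_ja_j^-\rho_{s_j}+\sum_ja_j^+\delta_0\big)}{1+a}.$$
We have $0<\hat{\mathcal N}\le e^{-u\xi}$ and $\xi^\ell e^{-u\xi}\le\ell!/u^\ell$. So (11) gives, for every $t$,
$$|f_0(t)-f_1(t)|\le2(\ell^5/u)^\ell=2e^{-\ell}.$$

The second moment of $|x|_q$ under $\mathcal N$ is $O(ud^{-b})=O(d^{-b/2})$. By (10), the terms $\r_{s_j}$ contribute $O(\sum_j|L_j|s_j^{-b})=O(\ell^{-b})$ to the second moment. Using the centers $0,\pm e_1,\dots,\pm e_d$, we obtain $\sigma_R(\mu_i)=O(d^{-b^2/20})$ for $p\le2$.

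For large $d$, the Poisson and Gaussian tail bounds show that each $\mu_i$ has mass $O(e^{-d})$ outside the ball of radius $d$. Conditioning on that ball preserves both estimates up to constant factors.

Finally, for large $d$ we have $\mu_0\{|x|_q\le\frac14\}\ge0.9$ and $\mu_1\{|x|_q\ge\frac34\}\ge0.9$. In any coupling, even after an event of probability $0.2$ is discarded, mass at least $0.6$ moves by at least $\frac12$. The two measures are therefore not $(0.2,0.2)$-close, and no measure is $(0.1,0.1)$-close to both. ∎
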